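# The sample complexity of minimax identification of FIR linear systems: a square-root law

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the identification, in the ℓ₁ norm, of an impulse response of length $N$ from a bounded input chosen in advance, under output noise bounded by $\delta$. For large $N$, the best possible worst-case error is close to $2\delta$. Dahleh, Theodosopoulos and Tsitsiklis showed that $2^{Nf(1/K)+o(N)}$ samples are necessary and sufficient to make the *diameter* of the uncertainty set at most $2K\delta$, where $f$ is an explicit function. We show that, for every fixed $K\ge 5/4$, the number needed to make the *error* at most $2K\delta$ is $2^{Nf(1/K)/2+o(N)}$. For $1\le K<5/4$, we prove that the error exponent exists, is at least $f(1/K)/2$, and is strictly less than $f(1/K)$. An example shows that the square-root law fails for $K$ very close to 1.

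**Keywords:** Worst-case identification; sample complexity; radius of information; Jung constant.

## 1. Introduction

When measurement noise is unknown but bounded, an experiment confines the plant to an uncertainty set. The best estimate is a Chebyshev center of that set, and its worst-case error is the radius. Radii are hard to analyze, so the theory has largely been developed for diameters, which agree with them within a factor of 2 [13]. For a finite impulse response of length $N$ and noise bound $\delta$, a Galois sequence of length about $2^N$ reduces the ℓ₁ diameter to its least value $2\delta$ [10]. Exponential length is unavoidable [2,7,11]; see [6] for a review.

Dahleh, Theodosopoulos and Tsitsiklis [2] asked how much shorter the experiment can be if an error within a factor $K$ of the optimum is accepted. They settled the question for the diameter, with the exponent $f(1/K)$. However, the factor of 2 between radius and diameter enters this exponent. For the error itself, their theorem only places it between $f(1/(2K))$ and $f(1/K)$, and these numbers differ by a factor of at least 4.

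In this paper we show that neither endpoint is correct. For $K\ge5/4$, the exponent is exactly $f(1/K)/2$. At $K=5/4$, for example, the interval $[0.118,0.532]$ is replaced by the value $0.2655\ldots$. The lower bound comes from a large family of mutually indistinguishable plants, in place of the pair $\pm h$ used in [2]. The upper bound rests on a sharp inequality between the ℓ₁ radius of a set and its diameter in a large-deviation norm. For $1\le K<5/4$ we obtain a variational formula and bounds, but no closed form. In particular, an error of $2\delta$ can be guaranteed with $2^{0.797N}$ samples for large $N$, whereas a diameter of $2\delta$ takes at least $2^{N-1}$.

Several earlier ideas are used. Dol'nikov [3] showed that Hadamard matrices give sets whose ℓ₁ radius nearly equals their ℓ₁ diameter. Li [9] recently refined such bounds using weighted averages over pairs of points, a device we also employ. Our input design combines the cyclic-shift argument of [2] with the description of random polytopes by entropy level sets, due to Dyer, Füredi and McDiarmid [4]. Filmus, Moran and Nesterova [5] study the radius for adaptive linear queries in the Euclidean norm, where Jung's theorem governs the limiting error. To our knowledge, the exponents implied by [2] were the best available for the ℓ₁ error.

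## 2. Problem definition

An input of length $n$ is a sequence $u$ with $|u_t|\le1$ that vanishes outside $\{1,\dots,n\}$. It is applied to an unknown $h\in\mathbb R^N$, and we observe
$$y=u*h+d,\qquad (u*h)_t=\sum_{i=1}^N h_iu_{t-i},\qquad \|d\|_\infty\le\delta .$$
Let $\operatorname{rad}S=\inf_c\sup_{h\in S}\|h-c\|_1$. The least worst-case error of any identification algorithm using $u$ is
$$e(u)=\sup_y\ \operatorname{rad}\{h:\|y-u*h\|_\infty\le\delta\},$$
where $y$ ranges over the possible observations. Let $e^*_{N,n}$ be the infimum of $e(u)$ over inputs of length $n$.

If $S$ is finite and $\|u*(h-h')\|_\infty\le2\delta$ for all $h,h'\in S$, then
$$e(u)\ge\operatorname{rad}S. \tag{2.1}$$
Indeed, taking $y_t$ to be the midrange of the numbers $(u*h)_t$ makes all of $S$ consistent with $y$. The following consequence of known results identifies the optimal error.

**Proposition 2.1.** *We have $e^*_{N,n}\ge2\delta(1-2/N)$ for all $n$, and $e^*_{N,n}\le2\delta$ for $n\ge2^N+N-1$.*

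**Proof.** The second statement follows from [2, Theorem 2.1]. For the first, we use the example of [3]. For $m=2^k$, let $W_m\subset\mathbb R^m$ consist of the vectors $\chi_a=((-1)^{a\cdot x})_{x\in\mathbb F_2^k}$, $a\in\mathbb F_2^k$. Two of them differ in exactly $m/2$ coordinates. Each coordinate $x\ne0$ takes the values $\pm1$ equally often, so the average distance from any center to $W_m$ is at least $m-1$. Choose $m\in(N/2,N]$, scale by $2\delta/m$, pad with zeros, and apply (2.1). □

Thus the sample complexity of coming, asymptotically, within a factor $K$ of the optimal error is
$$n^\circ(N,K)=\min\{n: e^*_{N,n}\le2K\delta\}.$$
With $\log$ denoting the base 2 logarithm, define on $[-1,1]$
$$f(p)=\frac{1+p}2\log(1+p)+\frac{1-p}2\log(1-p)=\frac{p^2}{2\ln2}\sum_{j\ge0}\frac{p^{2j}}{(j+1)(2j+1)}. \tag{2.2}$$
This is the function $f$ of [2].

**Theorem 2.2.** *For every fixed $K\ge1$, the limit $g(K)=\lim_{N\to\infty}(1/N)\log n^\circ(N,K)$ exists. Moreover:*

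(a) *$g(K)\ge\frac12f(1/K)$ for all $K\ge1$.*

(b) *$g(K)=\frac12f(1/K)$ for all $K\ge5/4$.*

(c) *$g(K)\le\frac58f(1/K)+\frac38f(3/(4K))<f(1/K)$ for all $K\ge1$. In particular, $g(1)<0.797$.*

(d) *$g(K)\ge0.505>\frac12f(1/K)$ for $1\le K<15841/15840$.*

We first reduce the theorem to a geometric problem. For vectors, a bar denotes the average of the coordinates, and products and functions act coordinatewise. For $R>0$, in any dimension, let
$$B_R=\{\beta:\|\beta\|_\infty\le1,\ \overline{f(\beta)}\le R\},\qquad \|w\|_R=\max_{\beta\in B_R}\langle\beta,w\rangle .$$
Write $\operatorname{diam}_R$ for the diameter in this norm, and put
$$J(R)=\sup_S\frac{\operatorname{rad}S}{\operatorname{diam}_RS}.$$
The supremum is over finite sets with at least two points, in all dimensions, and the radius is still measured in ℓ₁. The function $J$ is nonincreasing. Repeating every coordinate $j$ times multiplies both $\operatorname{rad}S$ and $\operatorname{diam}_RS$ by $j$, as one sees by averaging the center, or $\beta$, over the copies.

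The convex conjugate of $f$ is
$$\Lambda(x)=\max_{|q|\le1}\,(qx-f(q))=\log\frac{2^x+2^{-x}}2 .$$
The maximum is attained at $q=\Lambda'(x)$, where $f'(q)=x$.

**Lemma 2.1.** *If $J(R)>K$, then $\liminf(1/N)\log n^\circ(N,K)\ge R$.*

**Proof.** Choose a finite $S\subset\mathbb R^m$ and a number $x$ with $\operatorname{diam}_RS<x<(\operatorname{rad}S)/K$. Let $j=\lfloor N/m\rfloor$. Define a random linear map $P:\mathbb R^m\to\mathbb R^N$ that repeats each coordinate $j$ times, pads with zeros, and multiplies the coordinates by independent uniform signs. Then $\operatorname{rad}PS=j\operatorname{rad}S$.

Fix an input $u$ of length $n$, a time $t$, and a difference $w$ of two points of $S$. We claim that
$$\Pr\big((u*Pw)_t>jx\big)\le2^{-jmR}.$$
If $x\ge\|w\|_1$, the probability is zero. Otherwise there is $\theta>0$ such that $\beta=\Lambda'(\theta w)$ satisfies $\langle\beta,w\rangle=x$. Since $|u_t|\le1$, the Chernoff bound shows that the probability is at most
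$$2^{-j(\theta x-\sum_i\Lambda(\theta w_i))}=2^{-j\sum_if(\beta_i)}.$$
As $x>\|w\|_R$, we have $\beta\notin B_R$, and the claim follows.

Consequently, if $|S|^2(n+N)<2^{jmR}$, some $P$ satisfies $\|u*Pw\|_\infty\le jx$ for all such $w$. Applying (2.1) to $(2\delta/(jx))PS$ gives $e(u)\ge2\delta(\operatorname{rad}S)/x$. This bound exceeds $2K\delta$ and does not depend on $u$. □

**Lemma 2.2.** *If $J(R)\le K$, then $\log n^\circ(N,K)\le NR+O(\sqrt N\log N)$.*

**Proof.** Let $X$ be uniform on $\{-1,1\}^N$. We first show that, uniformly in $w$,
$$\Pr(\langle X,w\rangle\ge\|w\|_R)\ge\varepsilon_N:=2^{-NR-O(\sqrt N\log N)}. \tag{2.3}$$
Let $\beta\in B_R$ attain $\|w\|_R$. By symmetry, assume that $w\ge0$ and $\beta_1\ge\dots\ge\beta_N\ge0$. Let $k$ be an even integer nearest to $\sqrt N$. Divide the coordinates into consecutive blocks, the first of size in $[k,2k)$ and the others of size $k$. With probability at least $2^{-2k}$, all $X_i$ in the first block equal 1.

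Consider a later block, with largest entry $\beta_i=\alpha$, and take sums over that block. Put $z=k(1-\alpha)/2$. The standard entropy bound for binomial coefficients gives
$$\Pr\Big(\sum X_i\ge\alpha k\Big)\ge2^{-k}\binom k{\lfloor z\rfloor}\ge\frac{2^{-k}}k\binom k{\lceil z\rceil}\ge\frac{2^{-kf(\alpha)}}{k(k+1)}.$$
On this event, averaging shows that one of the $k$ cyclic shifts of the $X_i$ satisfies $\sum w_iX_i\ge\alpha\sum w_i$. Hence
$$\Pr\Big(\sum w_iX_i\ge\sum w_i\beta_i\Big)\ge(k+1)^{-3}2^{-kf(\alpha)}.$$
Also, $kf(\alpha)$ is at most the sum of $f(\beta_i)$ over the preceding block. Multiplying over the blocks proves (2.3).

Half-spaces cut out at most $2^{N^2+1}$ subsets of $\{-1,1\}^N$ [1]. By a union bound, $\lceil(N^2+1)/\varepsilon_N\rceil$ independent copies of $X$ meet, with positive probability, all those subsets that have measure at least $\varepsilon_N$. Reverse each vector of such a sample and concatenate them. The resulting input satisfies $\|u*w\|_\infty\ge\|w\|_R$ for all $w$.

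Every uncertainty set therefore has $\operatorname{diam}_R\le2\delta$. Its finite subsets have radius at most $2K\delta$, and by compactness of balls so does the whole set. □

Lemmas 2.1 and 2.2 show that the limit in the theorem exists, and that
$$g(K)=\inf\{R>0:J(R)\le K\}. \tag{2.4}$$
The lower bounds now follow from two examples.

**Proof of part (a).** Let $2R=f(p)$ with $0<p<1/K$. A difference of two points of $W_m$ has $m/2$ nonzero entries, each of modulus 2. By Jensen's inequality, $\operatorname{diam}_RW_m\le mp$. Since $\operatorname{rad}W_m\ge m-1$, letting $m$ grow gives $J(R)\ge1/p>K$. □

**Proof of part (d).** We use the classical two-weight codes of a quadric. On $\mathbb F_2^{10}$, let $F(x)=x_1x_2+x_3x_4+\dots+x_9x_{10}$, $A=\{x:F(x)=1\}$ and $B=\{x\ne0:F(x)=0\}$. Factoring over the five pairs of variables gives $\sum_x(-1)^{F(x)+v\cdot x}=\pm32$ for every $v$, with the plus sign at $v=0$. It follows that $|A|=496$ and $|B|=527$. It also follows that two distinct characters $\chi_a$ differ either at 256 points of each set, or at 240 points of $A$ and 272 points of $B$.

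For each $a$, form a vector with $j$ coordinates equal to $16\chi_a(x)/j$ for every $x\in A$, and one coordinate equal to $15\chi_a(x)$ for every $x\in B$. Every coordinate takes its two signs equally often. Thus the set of these vectors has radius at least $496\cdot16+527\cdot15=15841$.

Let $R=0.505$. A difference of the second kind has ℓ₁ norm $240\cdot32+272\cdot30=15840$. For a difference of the first kind and $\beta\in B_R$, let $p$ be the mean of $|\beta_i|$ over its $256j$ nonzero coordinates from $A$. Then $256jf(p)\le R(496j+527)$. For large $j$, this gives $f(p)<0.979<f(255/256)$. The $R$-norm of the difference is therefore at most $255\cdot32+256\cdot30=15840$. Hence $J(0.505)\ge15841/15840$. □

For the upper bounds, fix a finite $S\subset\mathbb R^N$ of radius $\rho$, translated so that the origin is a Chebyshev center. We use the classical optimality condition (see [9, Lemma 2.1]). It says that zero is a convex combination of sign vectors $s$ for which $\langle s,h\rangle=\|h\|_1=\rho$ for some $h\in S$. Otherwise, moving the center along a separating direction would reduce the radius.

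So there is a random pair $(h,s)\in S\times\{-1,1\}^N$ with $Es=0$, $s_ih_i=|h_i|$ and $\|h\|_1=\rho$. Take an independent copy $(h',s')$, and put
$$w=h-h',\qquad I_i=\tfrac12(1-s_is_i'),\qquad \nu=\overline I,\qquad\gamma=2\nu-1=-\overline{ss'}.$$
Then
$$E\gamma=0,\qquad E\sum_iI_i|w_i|=\tfrac12E\langle s-s',w\rangle=\rho. \tag{2.5}$$

If $\nu$ were always $1/2$, the test vector $(s-s')/(2K)$ would prove part (b). The difficulty comes from pairs with small $\nu$, for which the constraint $\|\beta\|_\infty\le1$ becomes active. We compensate for them with the inequality
$$E\big[\gamma\,\overline{\Lambda(w)}\big]\ge0. \tag{2.6}$$
This holds because $\Lambda$ is of negative type in the sense of Schoenberg [12]. Explicitly, the product formula for $\cosh$ and the identity $\ln(1+x^2)=2\int_0^\infty(1-\cos tx)e^{-t}\,dt/t$ express $\Lambda$ as a nonnegative mixture of the functions $1-\cos tx$. For each of these,
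$$E[\gamma(1-\cos tw_i)]=\frac1N\sum_j\big|E[s_je^{\mathrm ith_i}]\big|^2\ge0 .$$

We need some properties of $f$. By (2.2), $f(p)/p^2$ and $f''(p)$ increase on $(0,1)$, $f''\ge1/\ln2$, and $2f(p)\le pf'(p)$. For $0<p\le1$, let
$$Q(p)=\max_{0\le q\le1}\Big(\frac qp-\frac{f(q)}{f(p)}\Big)=\frac{\Lambda(f(p)/p)}{f(p)} .$$
The maximum is attained at some $q=tp$ with $t\le1$. The ratio $f(tp)/f(p)$ is nonincreasing in $p$, because (2.2) makes $\ln f(e^z)$ convex in $z$. Thus $Q$ is nondecreasing. Taking $t=1/2$, and noting that $Q(1)=\log(5/4)$, we get $1/4\le Q<1/3$. We will use the values
$$f(0.8)=0.53100\ldots,\qquad f(0.7)=0.3901\ldots,\qquad Q(0.8)=0.2779\ldots.$$

Finally, if a function $G$ has nondecreasing second derivative, then
$$T_G(x,y)=\frac{G(y)-G(x)-G'(x)(y-x)}{(y-x)^2}=\int_0^1(1-t)\,G''(x+t(y-x))\,dt$$
is nondecreasing in both $x$ and $y$.

**Lemma 2.3.** *Let $K\ge5/4$, $R=\frac12f(1/K)$, $\Gamma(x)=1/f(1/x)$ for $x\ge1$, and $L(\gamma)=K+\gamma\,\Gamma(K)/\Gamma'(K)$. Then $L(-1)\ge0.726$. Moreover, let $\nu\in[R,1]$ and $\gamma=2\nu-1$, and define $p\in(0,1]$ by $\nu f(p)=R$. Then*
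$$1/p\le L(\gamma),\qquad\text{and}\qquad 1/p\ge1+0.69\gamma\ \text{ if }\gamma\ge0. \tag{2.7}$$

**Proof.** Kaluza's theorem [8] states that if $a_0=1,a_1,a_2,\dots$ is a positive log-convex sequence, then $1/\sum a_jz^j=1-\sum_{j\ge1}c_jz^j$ with all $c_j\ge0$. Comparing coefficients gives $c_1=a_1$ and $c_j\le a_j$. Applied to (2.2), this yields
$$\Gamma(x)=2\ln2\,\Big(x^2-\frac16-\sum_{j\ge2}c_jx^{2-2j}\Big). \tag{2.8}$$
Hence $\Gamma''$ is nondecreasing.

We have $\Gamma(1)=1$, $\Gamma(5/4)=1.8832\ldots$ and $\Gamma'(5/4)=3.5975\ldots$, so $T_\Gamma(5/4,1)>0$. Therefore $T_\Gamma(K,y)>0$ for all $K\ge5/4$ and $y\ge1$. Since $\Gamma(1/p)=(1+\gamma)\Gamma(K)$, the choice $y=1/p$ gives $1/p\le L(\gamma)$.

The choice $y=K$ gives $\Gamma''(K)>0$. Thus $L(-1)$, whose derivative in $K$ is $\Gamma\Gamma''/\Gamma'^2$, is at least its value $0.7265\ldots$ at $K=5/4$.

Lastly, for $\gamma\in[0,1]$, (2.8) gives
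$$\Gamma(1+0.69\gamma)\le2\ln2\,\big((1+0.69\gamma)^2-\tfrac16\big)\le1.88(1+\gamma)\le\Gamma(1/p).$$
By convexity, the middle inequality need only be checked at $\gamma=0$ and $\gamma=1$. Since $\Gamma$ is increasing, (2.7) follows. □

The next lemma is the main step. It concerns a single pair of points, and its extra term has nonnegative expectation by (2.5) and (2.6).

**Lemma 2.4.** *Let $K,R,L$ be as in Lemma 2.3, and let $\lambda=0.92$. Let $x\in[0,\infty)^N$ satisfy $\overline{\beta x}\le R$ for all $\beta\in B_R$. For $I\in\{0,1\}^N$, put $\nu=\overline I$, $\gamma=2\nu-1$, $a=\overline{Ix}/R$ and $\Phi=\overline{\Lambda(x)}/R$. Then*
$$a+\lambda\gamma\,\big(\Phi-Q(1/K)\big)\le L(\gamma). \tag{2.9}$$

**Proof.** When $\nu\ge R$, let $p$ be as in Lemma 2.3. We distinguish two cases.

(i) *Suppose that $\gamma\le0$.* For every $q\in[0,1]$ we have $\Phi\ge qa-\nu f(q)/R$. Since $\lambda|\gamma|q\le1$, the left side of (2.9) is at most
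$$a_1-\lambda|\gamma|\,\big(qa_1-\nu f(q)/R-Q(1/K)\big) \tag{2.10}$$
for any $a_1\ge a$.

If $\nu\ge R$, the test vector $pI$ allows $a_1=1/p$. For the best $q$, the bracket in (2.10) equals $Q(p)-Q(1/K)$, which is nonnegative because $p\ge1/K$. So (2.9) follows from (2.7).

If $\nu=tR$ with $0\le t<1$, the test vector $I$ allows $a_1=1$. Take $q=0.7$. Then $|\gamma|\ge1-0.532t$, and the bracket is at least $0.421-0.391t>0$. Furthermore,
$$(1-0.532t)(0.421-0.391t)-0.298(1-t)\ge0.123-0.317t+0.208t^2>0,$$
since the discriminant is negative. Thus (2.10) is at most $1-0.274(1-t)$. On the other hand, $L(\gamma)$ is affine in $t$. By Lemma 2.3, it is at least $0.726$ at $t=0$ and at least $1$ at $t=1$. This proves (2.9).

(ii) *Suppose that $\gamma>0$.* Then $p\le1/K\le0.8$. Put $\tau=\lambda\gamma$, so that (2.7) gives
$$\tau p\le\tfrac43(1-p). \tag{2.11}$$
Let $q_i=\Lambda'(x_i)\in[0,1)$. Then $\Lambda(x_i)=q_ix_i-f(q_i)$ and $2f(q_i)\le q_ix_i$. With $\sigma=\max\{1,\overline{f(q)}/R\}$, convexity gives $q/\sigma\in B_R$. Hence $2\overline{f(q)}\le\overline{qx}\le\sigma R$, which forces $\overline{f(q)}\le R/2$.

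Define
$$\eta=p\Big(Q(p)+\frac{\overline{f(q)}}R\Big)\in\Big[\frac p4,\frac{5p}6\Big],\qquad \beta=\frac{p\,(I+\tau q)}{1+\tau\eta}.$$
It suffices to show that $\beta\in B_R$. Indeed, $\overline{\beta x}\le R$ rearranges to $a+\tau(\Phi-Q(p))\le1/p$. This implies (2.9), because $Q(p)\le Q(1/K)$ and $1/p\le L(\gamma)$.

By (2.11) and $\eta\ge p/4$, we have $0\le\beta_i\le1$. To bound $\overline{f(\beta)}$, put
$$\zeta=\eta\nu-\overline{Iq}=\frac pN\sum_i\Big[I_i\Big(Q(p)-\frac{q_i}p\Big)+\frac{f(q_i)}{f(p)}\Big].$$
Let $q_*$ attain the maximum defining $Q(p)$. As a function of $q_i$, the $i$-th bracket has minimum zero at $q_*I_i$. Its second derivative is at least $1/(f(p)\ln2)$, which is at least $12/(7p^2)$ because $p\le0.8$. Therefore
$$\overline{(q-q_*I)^2}\le\tfrac76p\,\zeta,\qquad 0\le\zeta\le\eta\nu .$$
Splitting $q-\eta I$ into components orthogonal and parallel to $I$, we obtain
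$$\overline{(q-\eta I)^2}\le\overline{(q-q_*I)^2}+\zeta^2/\nu\le\zeta\,\big(\tfrac76p+\eta\big). \tag{2.12}$$

Now $\beta-pI=\kappa(q-\eta I)$, where $\kappa=p\tau/(1+\tau\eta)$. Let
$$M=T_f(p,1)=\frac{\log(2/(1+p))}{(1-p)^2}.$$
We expand $f(\beta_i)$ about $pI_i$. Since $T_f(pI_i,\beta_i)\le M$, (2.12) gives
$$\overline{f(\beta)}\le R-\kappa\zeta\,\big[f'(p)-M\kappa\big(\tfrac76p+\eta\big)\big].$$

It remains to check that this bracket is nonnegative. As $\frac76\tau p<1$, the quantity $\kappa(\frac76p+\eta)$ increases with $\eta$. Using $\eta\le5p/6$ and then (2.11),
$$\kappa\big(\tfrac76p+\eta\big)\le p\,\frac{2\tau p}{1+5\tau p/6}\le\frac{24p(1-p)}{19-10p}.$$
The function $(1-p)M\ln2=\int_0^1dt/(2-t+tp)$ is convex in $p$, with values $\ln2$ at $0$ and $1/2$ at $1$. It is thus at most $0.7-0.2p$. Also, $f'(p)\ln2\ge p(1+p^2/3)$. Finally, for $p\le0.8$,
$$(19-10p)(1+p^2/3)-24(0.7-0.2p)\ge2.2-5.2p+\tfrac{11}3p^2>0,$$
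again by the discriminant. Hence $\beta\in B_R$. □

**Proof of part (b).** Let $R=\frac12f(1/K)$, and scale $S$ so that $\operatorname{diam}_RS=NR$. Apply Lemma 2.4 with $x_i=|w_i|$ and take expectations. By (2.5) and (2.6), we get $\rho/(NR)\le K$. Thus $J(R)\le K$, and (2.4) and part (a) complete the proof. □

For part (c) we use a different test vector, and give more weight to pairs with large $\gamma$.

**Lemma 2.5.** *Suppose that 8 divides $N$, and let $\omega=1+\gamma/3$. There is a random vector $\beta\in[-1,1]^N$, with at most $5N/8$ coordinates of modulus greater than $3/4$, such that $E[\omega\langle\beta,w\rangle]\ge\rho$.*

**Proof.** Order the coordinates so that $\mu_i=E|h_i|$ is nonincreasing. Let $A_i=1$ if $I_i=1$ and $I_1+\dots+I_i>5N/8$, and let $A_i=0$ otherwise. Write $E'$ for expectation over $(h',s')$ alone, and define
$$c_{ij}=E[s_is_j],\qquad t_i=\frac1N\sum_jc_{ij}s_j,\qquad\sigma_i=\frac1N\sum_jc_{ij}^2,$$
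$$r_i=E'[\omega A_i],\qquad\pi_i=Er_i .$$
Let $t_i',r_i'$ be the same functions of the second copy. Set
$$\beta_i=\begin{cases}s_i(1-A_i/4),&I_i=1,\\[2pt] \omega^{-1}\big[\tfrac12s_i(r_i-r_i')-\tfrac13(t_i-t_i')\big],&I_i=0.\end{cases}$$
Since $\omega\le4/3$ and $E'I_i=1/2$, we have $0\le r_i\le2/3$. Also, $|t_i-t_i'|\le1+\gamma$. Hence $|\beta_i|\le(2+\gamma)/(3+\gamma)\le3/4$ when $I_i=0$, and $\beta$ has the stated form.

Exchanging the two copies shows that $E[r_i\mathbf 1_{s_i=1}]=E[r_i\mathbf 1_{s_i=-1}]=\pi_i/2$. We also have $E'[\gamma s_i']=-t_i$ and $E[s_it_i]=\sigma_i$. Therefore
$$\begin{aligned}E'[\omega I_is_i(1-A_i/4)]&=\tfrac12s_i+\tfrac16t_i-\tfrac14s_ir_i,\\ E'[(1-I_i)\,\tfrac12s_i(r_i-r_i')]&=\tfrac14s_i(r_i-\pi_i),\\ E'[(1-I_i)\,\tfrac13(t_i-t_i')]&=\tfrac16(t_i-s_i\sigma_i).\end{aligned}$$
Combining these, $2E'[\omega\beta_i]=s_i(1+\sigma_i/3-\pi_i/2)$. Since $\beta$ changes sign when the copies are exchanged,
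$$E[\omega\langle\beta,w\rangle]=2E[\omega\langle\beta,h\rangle]=\rho+\sum_i\mu_i\Big(\frac{\sigma_i}3-\frac{\pi_i}2\Big). \tag{2.13}$$

For $k\le N$, let $\gamma_k=-\frac1N\sum_{i\le k}s_is_i'$. Then
$$\sum_{i\le k}\sigma_i\ge\frac1N\sum_{i,j\le k}c_{ij}^2=N\,E\gamma_k^2,$$
while
$$\sum_{i\le k}A_i=\Big(\frac{k+N\gamma_k}2-\frac{5N}8\Big)_+\le\frac N2\Big(\gamma_k-\frac14\Big)_+\le\frac N2\gamma_k^2 .$$
As $\omega\le4/3$, it follows that $\sum_{i\le k}(\sigma_i/3-\pi_i/2)\ge0$ for every $k$. Summation by parts shows that the last sum in (2.13) is nonnegative. □

**Proof of part (c).** By repeating coordinates, we may assume that 8 divides $N$. Let $R=\frac58f(1/K)+\frac38f(3/(4K))$. The vector of Lemma 2.5 satisfies $\beta/K\in B_R$. Since $\omega>0$ and $E\omega=1$, we obtain $\rho\le K\operatorname{diam}_RS$. Thus $J(R)\le K$, and (2.4) applies. At $K=1$, $R=0.7961\ldots$. This completes the proof of Theorem 2.2. □

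## 3. Conclusions

For inputs chosen in advance, the factor of 2 between the radius and the diameter of the uncertainty set has an exponential effect on the length of an ℓ₁ identification experiment. To guarantee an error of $2K\delta$ with $K\ge5/4$, the length given in [2] can be reduced to its square root and no further, up to subexponential factors. An exponential saving remains possible for every $K\ge1$.

The exact exponent for $1\le K<5/4$ is given here only by the variational formula (2.4). At $K=1$ it lies between $0.505$ and $0.797$, so the square-root law must break down somewhere below $5/4$. We do not know where.
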